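\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tth}{\widetilde{\theta}_n}
\newcommand{\hth}{\widehat{\theta}_n}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[The best possible Wasserstein bound for OU drift estimators]{The best possible Wasserstein bound in the CLT for drift estimators of an Ornstein-Uhlenbeck process observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Ornstein-Uhlenbeck process with drift parameter $\theta$ is observed with step $\Delta_n\to0$ up to time $T=n\Delta_n\to\infty$. We determine, with the exact constant, the smallest Wasserstein distance between $\sqrt{T/(2\theta)}(S_n-\theta)$ and the standard normal law that an arbitrary estimator $S_n$ can achieve locally uniformly in $\theta$. No relation between $\Delta_n$ and $T$ is assumed. The minimum has order $T^{-1/2}+\Delta_n^2$. It is attained by an explicit estimator, obtained from the approximate minimum contrast estimator (AMCE) by a shift and a rare downward jump. We also find exact asymptotics in all $p$-Wasserstein distances for the AMCE and for the approximate maximum likelihood estimator, and we show that a data-driven normalization improves the rate by a factor $T^{-1/2}$.
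\end{abstract}

\maketitle

\section{Introduction}

Let $W$ be a Brownian motion and let $X$ be the Ornstein-Uhlenbeck (OU) process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+dW_t,\quad t\ge0 .
\end{equation}
The parameter $\theta>0$ is to be estimated from the values of $X$ at the times $t_i=i\Delta_n$, $0\le i\le n$. Throughout, $\Delta_n\to0$ and $T=n\Delta_n\to\infty$. Two standard choices are the approximate minimum contrast estimator (AMCE) and the approximate maximum likelihood estimator (AMLE),
\[
\tth=\frac{n}{2\sum_{i=1}^nX_{t_i}^2},\qquad
\hth=-\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
\]
By an \emph{estimator} we mean any real measurable function $S$ of the observations and, possibly, of an independent auxiliary variable whose law is free of $\theta$. Its normalized error is
\[
Z(S)=\sqrt{\frac{T}{2\theta}}\,(S-\theta).
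\]
We compare $Z(S)$ with a standard normal variable $\NN$, whose density and distribution function are $\varphi$ and $\Phi$. For $1\le p<\infty$, let $d_p(F,G)$ be the infimum of $\|F-G\|_p$ over all couplings. The usual Wasserstein distance $d_W=d_1$ is also the supremum of $|Ef(F)-Ef(G)|$ over $1$-Lipschitz functions $f$.

The first rates for $\tth$ and $\hth$ were obtained in \cite{Bishwal,BB,DEKN}. The sharpest bounds known to us are the following.
\begin{itemize}
\item Es-Sebaiy, Alazemi and Al-Foraih \cite[Theorems 3.6 and 4.1]{EAA} give
\begin{equation}\label{old}
d_W(Z(\tth),\NN)\le C\Big(\frac1{\sqrt T}+\Delta_n^2\Big),\qquad
d_W(Z(\hth),\NN)\le C\Big(\frac1{\sqrt T}+\sqrt{n\Delta_n^3}\Big).
\end{equation}
\item Es-Sebaiy and Alazemi \cite[Theorems 4.4 and 4.6]{EA} obtain the same rates in the Kolmogorov distance.
\item Es-Sebaiy and Chen \cite{EC} and Douissi \cite{Douissi} treat more general Gaussian models, with discretization terms of order $\Delta_n$ or larger.
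\item For the maximum likelihood estimator based on a continuous record, Kim and Park \cite{KP} show that the Kolmogorov distance has exact order $T^{-1/2}$.
\end{itemize}

Each of these results concerns a particular estimator and leaves the constant unspecified. Our aim is to find the best bound of the form \eqref{old} that \emph{any} estimator can satisfy. Put
\begin{equation}\label{ab}
a=\frac1{\sqrt{2\theta T}},\qquad b=\frac{\theta^2\Delta_n^2}{6},\qquad b'=\sqrt{\frac{\theta^3n\Delta_n^3}{8}} .
\end{equation}
For $u>0$, let $r=r(u)>0$ be the solution of
\begin{equation}\label{defr}
\Phi(r+2u)-\Phi(r)=\Phi(u)-\tfrac12 ,
\end{equation}
and define
\begin{equation}\label{defm}
\begin{gathered}
A(u)=2\big[r\varphi(r)+u\varphi(u)-(r+2u)\varphi(r+2u)\big],\\
B(u)=2\big[\varphi(r)-\varphi(u)+\varphi(r+2u)\big],\qquad
m(a,b)=\sup_{u>0}\{aA(u)+bB(u)\}.
\end{gathered}
\end{equation}
We shall see that $m(a,b)\asymp a+b$. Our main result, Theorem \ref{main}, states that for every compact interval $J\subset(0,\infty)$ of positive length,
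\begin{equation}\label{minimax}
\lim_{n\to\infty}\ \inf_{S}\ \sup_{\theta\in J}\ \frac{d_W(Z(S),\NN)}{m(a,b)}=1,
\end{equation}
where the infimum is over all estimators. The limit is attained by the estimator $\theta_n^*$ in \eqref{star}, which does not depend on $J$.

On the way we replace the inequalities \eqref{old} by asymptotic equalities. For every $p\ge1$,
\begin{equation}\label{exact}
d_p(Z(\tth),\NN)\sim\big\|a(\NN^2+\tfrac32)+b\NN\big\|_p,\qquad
d_p(Z(\hth),\NN)\sim\big\|a(\NN^2+1)-b'\big\|_p,
\end{equation}
see Theorems \ref{thmAMCE} and \ref{thmAMLE}. By \eqref{minimax}, a rate faster than $T^{-1/2}+\Delta_n^2$ requires a different normalization. Theorem \ref{student} gives an explicit studentization of a corrected AMCE with the rate $T^{-1}+\Delta_n^2T^{-1/2}$.

\begin{remark}\label{numbers}
If $n\Delta_n^5\to0$, that is, if $b=o(a)$, the limits of $\sqrt{2\theta T}\,d_W(Z(S),\NN)$ are as follows.
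\begin{center}
\begin{tabular}{ll}
$S$ & limit\\ \hline
AMCE & $5/2$\\
AMLE, if also $n\Delta_n^2\to0$ & $2$\\
AMCE with the best shift of order $1/T$ & $\min_cE|\NN^2+c|\approx0.86$\\
$\theta_n^*$ (minimax) & $m(1,0)\approx0.66$
\end{tabular}
\end{center}
Thus bias correction does not reach the optimum; see Remark \ref{last}. Decimal values are for illustration and are not used in the proofs.
\end{remark}

\begin{remark}
Formulas of the type \eqref{exact} are known for sums of independent variables; see Rio \cite{Rio}, who extends a theorem of Esseen, and Bobkov \cite{Bobkov}. The lower bound in \eqref{minimax} rests on Pfanzagl's principle that first order efficiency implies second order efficiency \cite{Pfanzagl,BCZ}; see also \cite{HTH} for a second order extension of H\'ajek's convolution theorem. We need a form of this principle for completely arbitrary estimators and for a W-shaped loss function. We prove it by combining Stein's equation with the integration by parts behind the van Trees inequality \cite{GL}. We are not aware of an earlier result identifying the minimax constant in such a normal approximation.
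\end{remark}

Section 2 collects the tools on Gaussian quadratic forms. Sections 3 and 4 treat the AMCE and the AMLE. In Section 5 we construct $\theta_n^*$ and prove \eqref{minimax}.

\section{Preliminaries}

Fix a compact interval $J\subset(0,\infty)$ of positive length, and write
\[
x=\theta\Delta_n,\qquad \rho=e^{-x},\qquad \omega=T^{-1/2}+\Delta_n^2 .
\]
Then $a^2=1/(2nx)$, $b=x^2/6$, $b'=x/(4a)$, $\omega\asymp a+b$ and $Z(S)=(S/\theta-1)/(2a)$. All asymptotic estimates hold for large $n$, uniformly in $\theta\in J$. The value of $C$ may change at each occurrence. We write $F=O_L(\eta)$ if for every $p\ge1$ there are $C_p$ and $n_p$ such that $\|F\|_p\le C_p\eta$ for $n\ge n_p$ and $\theta\in J$.

\smallskip
\noindent$\bullet$ \textbf{Monotone coupling.} If $F$ is a nondecreasing function of a standard normal variable $N$, then $d_p(F,\NN)=\|F-N\|_p$.

\smallskip
\noindent$\bullet$ \textbf{Quadratic forms.} For a standard Gaussian vector $\xi$ and a symmetric matrix $\mathsf A$, let $Q(\mathsf A)=\xi^\top\mathsf A\xi-\tr\mathsf A$. Then $EQ(\mathsf A)^2=2\tr\mathsf A^2$ and $EQ(\mathsf A)^3=8\tr\mathsf A^3$. By hypercontractivity, $\|Q(\mathsf A)\|_p\le C_p\|Q(\mathsf A)\|_2$; see \cite[Chapter 2]{NP}.

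\smallskip
\noindent$\bullet$ \textbf{Stein's equation} \cite[Lemma 2.4]{CGS}. For bounded continuous $h$, the equation $\psi'(z)-z\psi(z)=h(z)-Eh(\NN)$ has a unique bounded solution. It is $C^1$, depends linearly on $h$, and satisfies
\begin{equation}\label{stein}
\|\psi\|_\infty\le4\|h\|_\infty,\qquad\|\psi'\|_\infty\le4\|h\|_\infty .
\end{equation}

The next two lemmas are Edgeworth and Cornish-Fisher expansions of a classical kind. We prove them because uniformity in the step size is essential here.

\begin{lemma}\label{edge}
There are absolute constants $\eta_0,C>0$ with the following property. If $F=Q(\mathsf A)$, $EF^2=1$, $\|\mathsf A\|_\op\le\eta\le\eta_0$ and $\kappa=EF^3$, then for $|z|\le\eta^{-1/4}$,
\[
\Big|P(F\le z)-\Phi(z)+\frac\kappa6(z^2-1)\varphi(z)\Big|\le C\eta^2(1+|z|)^5\varphi(z).
\]
\end{lemma}

\begin{proof}
Replacing $F$ by $-F$ if necessary, assume $z\ge0$. Let $y=\max(z,1)$, $\zeta=y+it$ and $M(\zeta)=Ee^{\zeta F}$. Laplace inversion gives
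\[
P(F>z)=\frac1{2\pi}\int_\R M(\zeta)e^{-\zeta z}\,\frac{dt}{\zeta}.
\]
With $M_0(\zeta)=e^{\zeta^2/2}(1+\kappa\zeta^3/6)$ in place of $M$, the right side equals $1-\Phi(z)+\frac\kappa6(z^2-1)\varphi(z)$.

The eigenvalues $\nu_j$ of $\mathsf A$ satisfy $\sum_j|\nu_j|^k\le\eta^{k-2}/2$ for $k\ge2$. In particular $|\kappa|\le4\eta$. For $|t|\le\eta^{-1/3}$,
\[
\log M(\zeta)=\sum_{k\ge2}\frac{(2\zeta)^k}{2k}\sum_j\nu_j^k=\frac{\zeta^2}2+\frac{\kappa\zeta^3}6+O(\eta^2|\zeta|^4).
\]
The last two terms are bounded, so $|M(\zeta)-M_0(\zeta)|\le C\eta^2|\zeta|^6e^{(y^2-t^2)/2}$ in this range. For all $t$, concavity of the logarithm gives
\[
|M(\zeta)|\le M(y)\prod_j(1+\nu_j^2t^2)^{-1/4}\le Ce^{y^2/2}(1+\eta^2t^2)^{-1/(8\eta^2)}\le\frac{Ce^{y^2/2}}{(1+t^2/32)^{4}} .
\]
Hence the integral of $(|M|+|M_0|)/|\zeta|$ over $|t|>\eta^{-1/3}$ is at most $C\eta^2e^{y^2/2}$. Since $e^{y^2/2-yz}\le C\varphi(z)$, the lemma follows.
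\end{proof}

\begin{lemma}\label{ratio}
Let $F=Q(\mathsf A)$ and $G=Q(\mathsf B)$ depend on $n$ and $\theta$. Assume that
\[
EF^2=1,\quad\|\mathsf A\|_\op=O(a),\quad\|G\|_2=O(a),\quad 1+G>0\ \text{a.s.},\quad(1+G)^{-1}=O_L(1).
\]
Put $\kappa=EF^3$ and $\gamma=E[FG]$. Then $R=F/(1+G)$ is a nondecreasing function of a standard normal variable $N$, which is itself a function of $R$, and
\[
R=N+\frac\kappa6(N^2-1)-\gamma N^2+O_L(a^2).
\]
\end{lemma}

\begin{proof}
As in \cite{EA}, we use that the distribution function of $R$ is $\Phi_R(z)=P(F-zG\le z)$. It is continuous, because $F-zG-z$ is a nonzero polynomial in $\xi$. Thus $N=\Phi^{-1}(\Phi_R(R))$ is standard normal and $R=\Phi_R^{-1}(\Phi(N))$ a.s.

Let $k(z)=\frac\kappa6(z^2-1)-\gamma z^2$ and $\ell=\log(1/a)$. Note that $\kappa$, $\gamma$ and $\|\mathsf B\|_\HS$ are $O(a)$. For $|z|\le2\ell$ we have $\|\mathsf A-z\mathsf B\|_\op=O(a(1+|z|))$ and
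\[
\sigma_z^2:=E(F-zG)^2=1-2\gamma z+O(a^2z^2),\qquad E(F-zG)^3=\kappa+O(a^2|z|).
\]
The last estimate uses $|\tr\mathsf A^2\mathsf B|\le\|\mathsf A\|_\op\|\mathsf A\|_\HS\|\mathsf B\|_\HS=O(a^2)$ and $|\tr\mathsf A\mathsf B^2|+|\tr\mathsf B^3|=O(a^3)$. Apply Lemma \ref{edge} to $(F-zG)/\sigma_z$ at the point $z/\sigma_z=z+\gamma z^2+O(a^2|z|^3)$. As $a\ell^3\to0$, Taylor's formula gives
\[
\Phi_R(z)=\Phi(z)-k(z)\varphi(z)+O\big(a^2(1+|z|)^7\varphi(z)\big),\qquad|z|\le2\ell .
\]
For $|y|\le\ell$ and a constant $C_1$, put $z_\pm=y+k(y)\pm C_1a^2(1+|y|)^7$. A second Taylor expansion yields
\[
\Phi_R(z_\pm)-\Phi(y)=(\pm C_1+O(1))\,a^2(1+|y|)^7\varphi(y),
\]
where the $O(1)$ bound is independent of $C_1$ once $C_1a(1+\ell)^5\le1$. For $C_1$ large we get $z_-\le\Phi_R^{-1}(\Phi(y))\le z_+$. Therefore $|R-N-k(N)|\le C_1a^2(1+|N|)^7$ on $\{|N|\le\ell\}$. The probability of the complement is smaller than any power of $a$, and $R=O_L(1)$. The Cauchy-Schwarz inequality completes the proof.
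\end{proof}

\begin{lemma}\label{perturb}
Let $f$ be $1$-Lipschitz and let $q$ be a polynomial of degree at most two with coefficients bounded by $\eta$. Then, with an absolute constant $C$,
\[
\big|Ef(\NN+q(\NN))-Ef(\NN)-E[f'(\NN)q(\NN)]\big|\le C\eta^2 .
\]
\end{lemma}

\begin{proof}
By mollification we may assume $f\in C^1$. For $0\le t\le1$ let $D_t(z)=f(z+tq(z))-f(z)$. Then $|D_t|\le|q|$ and
\[
f'(z+tq(z))-f'(z)=D_t'(z)-tq'(z)f'(z+tq(z)).
\]
Gaussian integration by parts gives $E[q(\NN)D_t'(\NN)]=E[(\NN q(\NN)-q'(\NN))D_t(\NN)]=O(\eta^2)$. Hence $E[q(\NN)\{f'(\NN+tq(\NN))-f'(\NN)\}]=O(\eta^2)$. Integrate over $t\in[0,1]$.
\end{proof}

\section{Approximate minimum contrast estimator}

Put $Y_i=\sqrt{2\theta}X_{t_i}$. By \eqref{OU},
\begin{equation}\label{AR}
Y_0=0,\qquad Y_i=\rho Y_{i-1}+\sqrt{1-\rho^2}\,\xi_i,
\end{equation}
with independent standard normal $\xi_i$. Define
\[
V=\frac1n\sum_{i=1}^nY_i^2=\frac\theta{\tth},\qquad\mu=EV,\qquad G=\frac V\mu-1,\qquad\sigma=\|G\|_2,
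\]
and let $s(y)=\sqrt{y\coth y}$. Note that $s(x)=1+b+O(x^4)$.

\begin{lemma}\label{moments}
We have $G=Q(\mathsf B)$ with $\|\mathsf B\|_\op=O(a^2)$, and $V^{-1}=O_L(1)$. Moreover,
\begin{gather*}
\mu=1-(1-x)a^2+O(a^2x^2+a^4),\\
\sigma=2a\,s(x)(1+O(a^2)),\qquad EG^3=48a^4(1+O(x^2+a^2)).
\end{gather*}
\end{lemma}

\begin{proof}
The covariance matrix of $(Y_1,\dots,Y_n)$ is $\Sigma=\mathsf K-\mathbf v\mathbf v^\top$, where $\mathsf K_{ij}=\rho^{|i-j|}$ and $\mathbf v_i=\rho^i$. Hence
\begin{equation}\label{mu}
\mu=1-\frac1n\sum_{i=1}^n\rho^{2i}=1-a^2\frac{2x}{e^{2x}-1}\big(1-e^{-1/a^2}\big),
\end{equation}
which gives the expansion of $\mu$. The matrix $\mathsf B$ has the same eigenvalues as $\Sigma/(n\mu)$. Both $\|\mathsf K\|_\op$ and $|\mathbf v|^2$ are $O(1/x)$. Therefore $\|\mathsf B\|_\op=O(a^2)$ and $\tr\Sigma^k=\tr\mathsf K^k+O(x^{-k})$ for $k=2,3$. Grouping pairs and triples of indices by their range $j$, we find
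\begin{align*}
\tr\mathsf K^2&=n+2\sum_{j=1}^{n-1}(n-j)\rho^{2j}=n\coth x+O(x^{-2}),\\
\tr\mathsf K^3&=n+6\sum_{j=1}^{n-1}(n-j)j\rho^{2j}=n\Big(1+\frac3{2\sinh^2x}\Big)+O(x^{-3}).
\end{align*}
The formulas for $\sigma^2=2\tr\Sigma^2/(n\mu)^2$ and $EG^3=8\tr\Sigma^3/(n\mu)^3$ follow.

Finally, the eigenvalues $\nu_j$ of $\Sigma/n$ lie in $[0,\eta]$ with $\eta=Ca^2$, and their sum is $\mu\ge1/2$. If $8p\eta\le1$, then for $t\ge0$,
\[
Ee^{-tV}=\prod_j(1+2t\nu_j)^{-1/2}\le(1+2t\eta)^{-1/(4\eta)}\le\Big(1+\frac t{4p}\Big)^{-2p}.
\]
Thus $EV^{-p}=\Gamma(p)^{-1}\int_0^\infty t^{p-1}Ee^{-tV}dt\le C_p$.
\end{proof}

\begin{theorem}\label{thmAMCE}
The error $Z(\tth)$ is a nondecreasing function of a standard normal variable $N$, which for fixed $\theta$ is a function of $\tth$, and
\begin{equation}\label{CF}
Z(\tth)=s(x)N+a\Big(N^2+\frac{3-x}2\Big)+O_L(a\omega).
\end{equation}
Consequently, for every $p\ge1$,
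\[
d_p(Z(\tth),\NN)=\big\|a(\NN^2+\tfrac32)+b\NN\big\|_p\,\big(1+O(T^{-1/2}+\Delta_n)\big).
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{ratio} to $F=-G/\sigma$ and $G$. By Lemma \ref{moments}, $\kappa=-6a+O(a\omega)$ and $\gamma=-\sigma=-2a+O(a\omega)$. Hence $R=N+a(N^2+1)+O_L(a\omega)$. Since $\tth/\theta=(1+\sigma R)/\mu$,
\begin{equation}\label{ZR}
Z(\tth)=\frac{1-\mu}{2a\mu}+\frac\sigma{2a\mu}R ,
\end{equation}
and \eqref{CF} follows from Lemma \ref{moments}. In particular,
\begin{equation}\label{CF2}
Z(\tth)=N+a(N^2+\tfrac32)+bN+O_L\big((a+x)\omega\big).
\end{equation}
The map $(a,b)\mapsto\|a(\NN^2+\frac32)+b\NN\|_p$ is a norm on $\R^2$, so its value is of order $\omega$. The monotone coupling gives the last assertion.
\end{proof}

Studentization changes the skewness of a statistic, and skewness can be removed by a transformation; see Hall \cite{Hall}. In the present model, dividing by the natural standard error cancels the term $aN^2$ in \eqref{CF}.

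\begin{theorem}\label{student}
Let
\[
\theta_n^\circ=\Big(1+\frac1{2n}\Big)\tth-\frac3{2T},\qquad\widehat\sigma_n=\tth\sqrt{\frac{2\coth(\tth\Delta_n)}n}.
\]
For every $p\ge1$ there is a constant $C$ such that, for large $n$ and all $\theta\in J$,
\[
d_p\Big(\frac{\theta_n^\circ-\theta}{\widehat\sigma_n},\NN\Big)\le C\Big(\frac1T+\frac{\Delta_n^2}{\sqrt T}\Big).
\]
\end{theorem}

\begin{proof}
Put $w=\tth/\theta=1+2aZ(\tth)$. Direct substitution gives
\[
\frac{\theta_n^\circ-\theta}{\widehat\sigma_n}=\frac{Z(\tth)-a(3-xw)/2}{\sqrt w\,s(xw)} .
\]
By \eqref{CF}, the numerator is $s(x)N+aN^2+O_L(a\omega)$. Since $w^{-1}=V=O_L(1)$, Taylor's formula gives $w^{-1/2}=1-aN+O_L(a\omega)$. The function $1/s$ is smooth and even, with bounded derivative, so $|(1/s)'(y)|\le Cy$ for $y\ge0$. Hence $1/s(xw)=1/s(x)+O_L(ax^2)$. The product of the three expansions is $N+O_L(a\omega)$.
\end{proof}

\section{Approximate maximum likelihood estimator}

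Let $M_k=\sum_{i=1}^kY_{i-1}\xi_i$, $D_k=\sum_{i=1}^kY_{i-1}^2$ and $\overline D=ED_n=EM_n^2$. By \eqref{AR},
\begin{equation}\label{decomp}
Z(\hth)=\frac1{2a}\Big(\frac{1-\rho}x-1\Big)+\frac{\sqrt{1-\rho^2}}{2ax\overline D^{1/2}}\cdot\frac{\widehat F}{1+\widehat G},
\end{equation}
where $\widehat F=-M_n/\overline D^{1/2}$ and $\widehat G=D_n/\overline D-1$.

\begin{lemma}\label{momentsMLE}
The pair $(\widehat F,\widehat G)$ satisfies the assumptions of Lemma \ref{ratio}, with $\gamma=-2a(1+O(x+a^2))$ and $\kappa=3\gamma$. Also, $\overline D=n(1+O(a^2))$.
\end{lemma}

\begin{proof}
Lemma \ref{moments}, applied to $n-1$ observations, gives the claims about $\widehat G$ and $\overline D$. The matrix of $M_n$ is the symmetric part of the matrix with entries $\sqrt{1-\rho^2}\rho^{i-1-j}\mathbf 1_{j<i}$. Its trace is zero and its operator norm is at most $\sqrt{1-\rho^2}/(1-\rho)=O(x^{-1/2})$. So the matrix of $\widehat F$ has operator norm $O(a)$.

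The sequence $M_k^3-3M_kD_k$ is a martingale, whence $\kappa=3\gamma$. By Wick's formula,
\begin{align*}
E[M_nD_n]&=2\sqrt{1-\rho^2}\sum_{1\le i\le j\le n-1}\rho^{2(j-i)+1}\big(1-\rho^{2(i-1)}\big)\\
&=2\rho\sqrt{1-\rho^2}\Big(\frac n{1-\rho^2}+O(x^{-2})\Big).
\end{align*}
Dividing by $-\overline D^{3/2}$ gives the value of $\gamma$.
\end{proof}

\begin{theorem}\label{thmAMLE}
For every $p\ge1$,
\[
d_p(Z(\hth),\NN)=\big\|a(\NN^2+1)-b'\big\|_p\,\big(1+O(T^{-1/2}+\Delta_n)\big).
\]
Moreover, $Z(\hth)$ converges in law to $\NN$ if and only if $n\Delta_n^3\to0$.
\end{theorem}

\begin{proof}
By Lemmas \ref{ratio} and \ref{momentsMLE}, $\widehat F/(1+\widehat G)=\widehat N+a(\widehat N^2+1)+O_L(a^2+ax)$, where $\widehat N$ is standard normal and the coupling is monotone. In \eqref{decomp}, the first term is $-b'(1+O(x))$ and the coefficient of the ratio is $1+O(x+a^2)$. Thus
\[
Z(\hth)=\widehat N+a(\widehat N^2+1)-b'(1+O(x))+O_L(a^2+x).
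\]
This proves the second assertion. Since $x=4ab'$, the error terms are $O_L((a+x)(a+b'))$, while $\|a(\NN^2+1)-b'\|_p\asymp a+b'$. This proves the first.
\end{proof}

\begin{remark}
Theorems \ref{thmAMCE} and \ref{thmAMLE} confirm \eqref{old} for large $n$, but they correct two other statements in the arXiv version of \cite{EAA}. The conditions $\Delta_n\to0$ and $T\to\infty$ do not suffice for the CLT for $\hth$ (compare Remark 1.1 there). Also, the third cumulants of $G/\sigma$ and $\widehat F$ have exact order $T^{-1/2}$, which is larger than stated there. None of our proofs uses an estimate from \cite{EAA}.
\end{remark}

\section{Asymptotically minimax estimator}

Moving an estimator down by $2u$ standard deviations with a small probability changes the distribution function of its error, to first order, by a multiple of
\[
K_u(z)=\Phi(z+2u)-\Phi(z).
\]
We first find the best such move, together with a test function which will show that no other modification does better.

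The function $K_u$ is symmetric about $-u$ and strictly decreases to $0$ on $[-u,\infty)$. Also $K_u(0)>\Phi(u)-\frac12=\frac12K_u(-u)$. Hence \eqref{defr} has a unique solution $r>0$, and it is continuous in $u$. Put $v=u+r$ and
\[
f_u(z)=\big||z+u|-v\big|,\qquad g_u(y)=Ef_u(\NN+y).
\]
The derivative $f_u'$ takes the values $-1,1,-1,1$ in this order, and changes sign at the three \emph{nodes} $-u-v$, $-u$ and $-u+v=r$.

\begin{lemma}\label{wells}
For every $u>0$,
\[
Ef_u'(\NN)=0,\qquad E[f_u'(\NN)\NN]=B(u),\qquad E[f_u'(\NN)\NN^2]=A(u),
\]
and $g_u(y)\ge g_u(0)=g_u(-2u)$ for all $y\in\R$.
\end{lemma}

\begin{proof}
By \eqref{defr}, $P(f_u'(\NN)=1)=\Phi(r+2u)-\Phi(u)+1-\Phi(r)=\frac12$. This is the first identity. The other two follow because $-\varphi(z)$ and $-z\varphi(z)$ are primitives of $z\varphi(z)$ and $(z^2-1)\varphi(z)$.

The function $k(y)=g_u(y-u)$ is even, $k'(0)=k'(u)=0$, and
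\[
k''(y)=2\varphi(y)\big(2e^{-v^2/2}\cosh(vy)-1\big).
\]
The last factor is strictly increasing on $(0,\infty)$, and by Rolle's theorem it vanishes in $(0,u)$. So $k'<0$ on $(0,u)$ and $k'>0$ on $(u,\infty)$. Hence $k$ is minimal at $\pm u$.
\end{proof}

\begin{lemma}\label{dual}
There are continuous functions $u(t)>0$, $\lambda(t)>0$ and $c(t)$ of $t\in[0,\infty)$ such that
\[
\int_\R\big|(z^2+tz+c(t))\varphi(z)-\lambda(t)K_{u(t)}(z)\big|\,dz=A(u(t))+tB(u(t))=m(1,t).
\]
The functions $\lambda$, $\lambda u$ and $c$ tend to $0$ as $t\to\infty$. Moreover, $m(a,b)\asymp a+b$ for $a,b\ge0$.
\end{lemma}

\begin{proof}
We first regard $u>0$ as the free variable. The function
\[
h(z)=\frac{K_u(z)}{\varphi(z)}=\int_0^{2u}e^{-yz-y^2/2}\,dy
\]
satisfies $h''>0>h'''$. The quadratic polynomial that interpolates $h$ at the three nodes therefore has the form $(z^2+tz+c)/\lambda$ with $\lambda>0$. Put $\alpha=(\Phi(u)-\frac12)/\varphi(u)$. Then $h(-u)=2\alpha$ and $h(-u\pm v)=\alpha e^{v^2/2\mp uv}$, which gives
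\begin{equation}\label{param}
\begin{gathered}
t=2u-\frac{v\sinh(uv)}{\cosh(uv)-2e^{-v^2/2}},\qquad
\lambda=\frac{v^2}{\alpha\,(e^{v^2/2}\cosh(uv)-2)},\\
c=\lambda\,\frac{\Phi(u)-\frac12}{\varphi(r)}-r^2-tr .
\end{gathered}
\end{equation}
Let $e_u(z)=(z^2+tz+c)\varphi(z)-\lambda K_u(z)$. By the interpolation remainder formula and $h'''<0$, the function $e_u$ vanishes only at the nodes and elsewhere has the sign of $f_u'$.

For any $u_1>0$, Lemma \ref{wells} gives $\int f_{u_1}'K_u=g_{u_1}(0)-g_{u_1}(-2u)\le0$, with equality if $u_1=u$. Therefore
\[
A(u_1)+tB(u_1)\le\int f_{u_1}'e_u\le\int|e_u| .
\]
Both inequalities are equalities if $u_1=u$. The second is strict if $u_1\ne u$, since $f_{u_1}'$ and $f_u'$ then differ on an interval. Thus $\int|e_u|=m(1,t)$, and $u$ is the unique maximizer of $A+tB$. In particular, the continuous map $u\mapsto t$ is injective.

As $u\to0$, the nodes stay bounded, because $2u\varphi(r)\ge K_u(r)\ge u\varphi(u)$. By the mean value theorem for divided differences, $(t-2u)/\lambda=h'(z_1)$ and $1/\lambda=h''(z_2)/2$ for some $z_1,z_2$ between the outer nodes. Here $-h'(z_1)\asymp u^2$ and $h''(z_2)\asymp u^3$, so $t\to-\infty$.

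As $u\to\infty$, \eqref{defr} gives $\Phi(r)-\frac12\le1-\Phi(u)$, so $r=O(e^{-u^2/2})$. Then \eqref{param} shows that $t\sim u$, $\lambda=O(e^{-u^2})$ and $c\to0$. Hence $u\mapsto t$ is an increasing homeomorphism of $(0,\infty)$ onto $\R$. Its inverse and \eqref{param} provide the three functions.

Finally, $m$ is positively homogeneous, and it is continuous because $A$ and $B$ are bounded. We have $m(1,t)=\int|e_{u(t)}|>0$ and $m(0,1)\ge\lim_{u\to\infty}B(u)=\sqrt{2/\pi}$. By compactness, $m(a,b)\asymp a+b$.
\end{proof}

We now prepare the lower bound. Write $Z=Z(\tth)$. Let $p_\theta$ be the density of $(X_{t_1},\dots,X_{t_n})$, and let $\Lambda=\sqrt{2\theta/T}\,\partial_\theta\log p_\theta$ be the normalized score. In the next lemma it is important that the terms of order $x^2$ cancel.

\begin{lemma}\label{score}
We have $E(\Lambda-Z)^2=O(a^2+x^3)=O(\omega^{3/2})$.
\end{lemma}

\begin{proof}
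Let $\beta=2x/(e^{2x}-1)=1-x+x^2/3+O(x^4)$. Given $X_{t_{i-1}}$, the variable $X_{t_i}$ is normal with mean $\rho X_{t_{i-1}}$ and variance $(1-\rho^2)/(2\theta)$. Differentiating the log-likelihood gives
\[
\Lambda=-\frac{2ax\rho}{\sqrt{1-\rho^2}}M_n-a(1-\beta)\sum_{i=1}^n(\xi_i^2-1).
\]
The two terms are orthogonal, so
\[
E\Lambda^2=\beta\,\frac{\overline D}n+\frac{(1-\beta)^2}x=1-\frac{x^2}3+O(a^2+x^3).
\]
Let $F=-G/\sigma$ as in Section 3. Differentiating the identity $E_\theta[\frac1n\sum_{i}X_{t_i}^2]=\mu/(2\theta)$ in $\theta$ gives $E[\Lambda G]=-2a(1-\theta\partial_\theta\mu/\mu)$. By \eqref{mu}, $\theta\partial_\theta\mu=\frac{2x}n\sum_{i=1}^ni\rho^{2i}=O(a^2)$. Hence
\[
E[\Lambda F]=\frac1{s(x)}+O(a^2)=1-\frac{x^2}6+O(a^2+x^4).
\]
Since $EF^2=1$, we obtain $E(\Lambda-F)^2=O(a^2+x^3)$. Finally $Z-F=O_L(a+x^2)$, by \eqref{ZR} and $R-F=-RG$.
\end{proof}

\begin{lemma}\label{bayes}
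Let $f\ge0$ be $1$-Lipschitz, nonincreasing on $(-\infty,-L_0]$ and nondecreasing on $[L_0,\infty)$ for some $L_0$. Suppose that $g(y)=Ef(\NN+y)$ satisfies
\[
g(y)-g(0)\ge c_f\min(y^2,|y|),\qquad y\in\R,
\]
with $c_f>0$. Let $\pi$ be a $C^1$ probability density on $\R$, vanishing outside $J$, with $\int\pi'^2/\pi<\infty$. Then there are $C$ and $n_0$ such that, for $n\ge n_0$ and every estimator $S$,
\[
\int\big(E_\theta f(Z(S))-E_\theta f(Z)\big)\pi(\theta)\,d\theta\ge-C\omega^{5/4}.
\]
\end{lemma}

\begin{proof}
Let $\mathbf E$ denote expectation when $\theta$ is drawn from $\pi$. Put $L=\omega^{-1/4}$ and
\[
H=Z(S)-Z=\sqrt{\frac T{2\theta}}\,(S-\tth),\qquad\overline H=\max(-L,\min(H,L)).
\]
For $y\in\R$, let $\Psi(\cdot,y)$ be the bounded solution of
\begin{equation}\label{steiny}
\partial_z\Psi(z,y)-z\Psi(z,y)=f(z+y)-f(z)-\big(g(y)-g(0)\big).
\end{equation}
By \eqref{stein} and linearity,
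\[
|\Psi(z,y)|\le4|y|,\qquad|\partial_z\Psi(z,y)|\le4|y|,\qquad|\Psi(z,y)-\Psi(z,y')|\le4|y-y'| .
\]
From now on $\Psi$ and $\partial_z\Psi$ are evaluated at $(Z,\overline H)$.

Fix the observations and the auxiliary variable, so that $S$ and $\tth$ are fixed, and let $\theta$ vary. For almost every $\theta$,
\[
\partial_\theta\sqrt{2\theta/T}=a,\qquad\sqrt{2\theta/T}\,\partial_\theta Z=-1-aZ,\qquad\sqrt{2\theta/T}\,|\partial_\theta\overline H|\le a|\overline H| .
\]
So $\chi(\theta)=\sqrt{2\theta/T}\,\Psi$ is Lipschitz on $J$, and almost everywhere
\[
|\chi'+\partial_z\Psi|\le4a(2+|Z|)|\overline H| .
\]
We have $\int_J\partial_\theta(\chi\pi p_\theta)\,d\theta=0$. Integrate this over the observations and the auxiliary variable; Fubini's theorem applies because $|\overline H|\le L$. We get $\mathbf E\chi'=-\mathbf E[\Psi\,(\Lambda+\sqrt{2\theta/T}\,\pi'/\pi)]$, and hence
\[
\mathbf E[\partial_z\Psi-Z\Psi]=\mathbf E[\chi'+\partial_z\Psi]+\mathbf E\Big[\Psi\,\Big(\Lambda-Z+\sqrt{\frac{2\theta}T}\,\frac{\pi'}\pi\Big)\Big].
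\]
Let $\tau=(\mathbf E\overline H^2)^{1/2}$. By the Cauchy-Schwarz inequality and Lemma \ref{score}, the right side is at most $C\omega^{3/4}\tau$ in absolute value. Also $g(\overline H)-g(0)\ge c_f\overline H^2/L$ once $L\ge1$. Thus \eqref{steiny} gives
\[
\mathbf E\big[f(Z+\overline H)-f(Z)\big]\ge\frac{c_f}L\tau^2-C\omega^{3/4}\tau\ge-CL\omega^{3/2}=-C\omega^{5/4}.
\]

It remains to remove the truncation. Assume $L\ge2L_0$. If $|Z|\le L/2$, the monotonicity of $f$ gives $f(Z+H)\ge f(Z+\overline H)$. If $|Z|>L/2$, then $f\ge0$ gives $f(Z+H)-f(Z+\overline H)\ge-f(0)-3|Z|$. As $Z=O_L(1)$, this event costs at most $CL^{-8}=C\omega^2$.
\end{proof}

We can now define the optimal estimator. Let $U$ be uniform on $[0,1]$ and independent of $\tth$, for every $\theta$. One may take an auxiliary variable, but for $n\ge6$ the data already contain such a $U$. Indeed, given the other observations, $(X_{t_1},X_{t_3},X_{t_5})$ is Gaussian with scalar covariance matrix and with mean on the axis spanned by $(X_{t_2},X_{t_2}+X_{t_4},X_{t_4}+X_{t_6})$. Its angle around this axis is therefore uniform, and independent of its length and of the other observations. This angle, rescaled to $[0,1]$, can serve as $U$.

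Let $\widetilde t=\sqrt{2T}\,\tth^{5/2}\Delta_n^2/6$ be the plug-in value of $b/a$. With the functions of Lemma \ref{dual}, set
\begin{equation}\label{star}
\theta_n^*=\tth+\frac{c(\widetilde t)-\frac32}T-2u(\widetilde t)\sqrt{\frac{2\tth}T}\;\mathbf 1\Big\{U\le\lambda(\widetilde t)\,(2\tth T)^{-1/2}\Big\}.
\end{equation}

\begin{theorem}\label{main}
Suppose that $\Delta_n\to0$ and $T\to\infty$, and let $J\subset(0,\infty)$ be a compact interval of positive length. Let $a$, $b$ and $m$ be given by \eqref{ab} and \eqref{defm}. Then, uniformly in $\theta\in J$,
\begin{equation}\label{upper}
d_W\Big(\sqrt{\frac T{2\theta}}(\theta_n^*-\theta),\NN\Big)=(1+o(1))\,m(a,b).
\end{equation}
Moreover, every sequence of estimators $S_n$ satisfies
\begin{equation}\label{lower}
\liminf_{n\to\infty}\ \sup_{\theta\in J}\ \frac1{m(a,b)}\,d_W\Big(\sqrt{\frac T{2\theta}}(S_n-\theta),\NN\Big)\ge1 .
\end{equation}
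In particular, \eqref{minimax} holds.
\end{theorem}

\begin{proof}
\emph{Proof of \eqref{upper}.} We first remove the plug-in. For $t\ge0$ and $w>0$, define
\begin{gather*}
j_{t,w}=2u(t)\sqrt w\,\mathbf 1_{[0,\lambda(t)/\sqrt w]}\in L^1(0,\infty),\\
\epsilon(w)=\sup_{t\ge0}\big\{|c(tw^{5/2})-c(t)|+\|j_{tw^{5/2},w}-j_{t,1}\|_{L^1}\big\}.
\end{gather*}
The map $(t,w)\mapsto j_{t,w}$ is continuous into $L^1$, and $\|j_{t,w}\|_{L^1}=2u(t)\lambda(t)$. Since $u\lambda$ and $c$ are continuous and vanish at infinity, $\epsilon$ is bounded and $\epsilon(w)\to0$ as $w\to1$.

Now take $t=b/a$ and $w=\tth/\theta$, so that $\widetilde t=tw^{5/2}$ and
\[
Z(\theta_n^*)=Z+a\big(c(\widetilde t)-\tfrac32\big)-j_{\widetilde t,w}(U/a).
\]
The variable $U$ is independent of $w$, and $w=1+O_L(a)$. Replacing $(\widetilde t,w)$ by $(t,1)$ therefore changes the right side by at most $aE\epsilon(w)=o(a)$ in $L^1$. Write $u,\lambda,c$ for the values at $t$, and put $q(z)=a(z^2+tz+c)$ and $I=\mathbf 1\{U\le\lambda a\}$. By \eqref{CF2},
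\[
E\big|Z(\theta_n^*)-(N+q(N)-2uI)\big|=o(\omega).
\]
Here $I$ is independent of $N$. As $\lambda$ and $c$ are bounded, the coefficients of $q$ are $O(\omega)$ and $P(I=1)=\lambda a=O(\omega)$. By Lemma \ref{perturb}, uniformly over $1$-Lipschitz $f$,
\begin{align*}
&Ef(N+q(N)-2uI)-Ef(N)\\
&\qquad=E[f'(N)q(N)]+\lambda a\,E[f(N-2u)-f(N)]+O(\omega^2)\\
&\qquad=a\int_\R f'(z)\big[(z^2+tz+c)\varphi(z)-\lambda K_u(z)\big]dz+O(\omega^2).
\end{align*}
By Lemma \ref{dual}, the supremum of the leading term over $f$ is $a\,m(1,t)=m(a,b)\asymp\omega$. This proves \eqref{upper}.

\smallskip
\emph{Proof of \eqref{lower}.} Suppose that \eqref{lower} fails. Then there are $\vartheta<1$ and a subsequence along which
\begin{equation}\label{contra}
d_W(Z(S_n),\NN)\le\vartheta\,m(a,b)\qquad\text{for all }\theta\in J .
\end{equation}
Pass to a further subsequence along which $T^{-1/2}/\omega$ converges. Then $(a,b)/\omega$ converges uniformly on $J$ to a continuous function $(a_0(\theta),b_0(\theta))\ne(0,0)$.

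Fix an interior point $\theta_0$ of $J$. By \eqref{defm} and Lemma \ref{wells}, we can choose $u>0$ and then a small $\delta>0$ so that the function
\[
f(z)=\frac{f_u(z)+\delta|z|}{1+\delta}
\]
satisfies $E[f'(\NN)(a_0\NN^2+b_0\NN)]>\vartheta\,m(a_0,b_0)$ at $\theta=\theta_0$. By continuity, there are an interval $J'\subset J$ around $\theta_0$ and $c_0>0$ such that, for large $n$ in the subsequence,
\[
E[f'(\NN)(a\NN^2+b\NN)]\ge\vartheta\,m(a,b)+2c_0\omega,\qquad\theta\in J'.
\]
The function $f$ is $1$-Lipschitz and $Ef'(\NN)=0$. Hence \eqref{CF2}, Lemma \ref{perturb} and \eqref{contra} give, for such $n$ and all $\theta\in J'$,
\begin{equation}\label{gap}
E_\theta f(Z)\ge Ef(\NN)+\vartheta\,m(a,b)+c_0\omega\ge E_\theta f(Z(S_n))+c_0\omega .
\end{equation}

On the other hand, $f$ satisfies the assumptions of Lemma \ref{bayes}. It is nonnegative and has the required monotonicity outside a compact set. The condition on $g$ holds because $g_u\ge g_u(0)$ by Lemma \ref{wells}, and
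\[
E|\NN+y|-E|\NN|=\int_0^{|y|}(2\Phi(z)-1)\,dz\ge C^{-1}\min(y^2,|y|).
\]
Take for $\pi$ a squared-cosine density on $J'$. Integrating \eqref{gap} against $\pi$ and applying Lemma \ref{bayes}, we obtain $c_0\omega\le C\omega^{5/4}$. This is impossible, since $\omega\to0$.
\end{proof}

\begin{remark}\label{last}
Suppose that $n\Delta_n^5\to0$, so that $t\to0$. From \eqref{param}, $u(0)\approx0.97$, $\lambda(0)\approx0.44$ and $c(0)\approx0.24$. Thus $\theta_n^*$ subtracts about $1.26/T$ from the AMCE and, with probability about $0.44/\sqrt{2\theta T}$, a further $1.94$ standard errors.

The jump cannot be dispensed with. By \eqref{CF2}, the shifted estimator $\tth+(c-\frac32)/T$ has distance $(1+o(1))\,aE|\NN^2+c|$. For every real $c$,
\[
m(1,0)=E\big[f_{u(0)}'(\NN)(\NN^2+c)\big]<E|\NN^2+c|,
\]
because $f_{u(0)}'$ changes sign three times and a quadratic polynomial at most twice.

In the opposite regime $n\Delta_n^5\to\infty$, we have $m(a,b)\sim\sqrt{2/\pi}\,b$, since $\sup_uB(u)=E|\NN|$. By Theorem \ref{thmAMCE}, the AMCE itself is then asymptotically minimax.
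\end{remark}

\end{document}
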